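# On the Optimal Time Headway for Safe Controllability of Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the members of a robot team may move if the team is to remain fully controllable without collisions. We consider $N\ge2$ centrally coordinated double integrators in obstacle-free $\mathbb R^k$, $k\ge2$. Their accelerations are at most $a$, and they must stay more than $r$ apart. A speed profile with time headway $\tau$ limits the speed of robot $i$ to $\min\{d_i,D\}/\tau$, where $d_i$ is the distance to its nearest neighbor and $D$ is a sensing range. Suppose that all $d_i\ge d$, where $3r\le d\le D$. We prove that the smallest headway for which the profile lies in a collision-free in-block controllable region is
$$\sqrt{r/a}\;\min\{N,\,1+\log_2(D/d)\}^{1/(2k-2)},$$
up to factors depending only on $k$. Below this order, the profile contains a state from which a collision is inevitable. In particular, the best common speed limit at spacing $d\ge 3r$ has order $d\sqrt{a/r}$ for any number of robots, whereas straight braking allows only order $\sqrt{ad}$.

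## 1 Introduction

In this paper, we study safe speed profiles for teams of robots. Such a profile assigns a range of permitted velocities to each configuration. We require all permitted states to lie in one collision-free in-block controllable (IBC) region, meaning a region whose states can be steered to one another, without leaving it, by inputs within the actuator limits.

IBC was formulated for continuous systems by Caines and Wei (1998) and characterized for affine systems on simplicial polytopes by Helwa and Caines (2014). Helwa and Schoellig (2016) constructed IBC polytopes and used them as safe speed profiles for a single robot. In their experiments, a quadrotor avoids another one by recomputing its profile online. This raises the question of the right profile when every robot is an obstacle for every other. The safe set is then nonconvex and its dimension grows with the team, so the polytopic construction does not apply.

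The guarantees for arbitrary teams that we know of keep a stopping or holding maneuver available to each robot. Examples are the braking maneuvers of Wang et al. (2017), the contingency plans of Schildbach (2025) and the reserved turning discs of Pallottino et al. (2007). At speed $v$ such a maneuver has size of order $v^2/a$. For arbitrary headings, it therefore certifies only speeds of order $\sqrt{ad_i}$ at clearance $d_i$.

Swerving can do better than braking. De Iaco et al. (2020) analyze it for vehicles on a road, and Karaman and Frazzoli (2012) study fast flight of one vehicle among random static obstacles. Two robots can sidestep each other in time of order $\sqrt{r/a}$, which suggests a speed limit linear in the clearance. In a large team, however, a robot at that speed has many others within its stopping distance, and each sidestep can create new conflicts. Numerical planners now handle very large teams (Kamm et al., 2026). Our question is when a collision-free plan must exist.

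We determine the optimal headway up to constants, for cooperating robots in free space of dimension $k\ge2$ whose initial clearances are at least $3r$. First, we show that no fixed headway works for all team sizes and sensing ranges, because robots with very different clearances can arrive at one place together. Second, we give a construction that matches this obstruction. The cost over the two-robot headway is at most of order $(1+\log_2(D/d))^{1/2}$ in the plane and $(1+\log_2(D/d))^{1/4}$ in space. Third, we bound the time needed to connect two permitted states, with constants independent of $N$.

Several ingredients are borrowed. We use prioritized planning (Erdmann and Lozano-Pérez, 1987), with random offsets in the spirit of Leighton et al. (1994). Congestion is controlled by exponential prices (Raghavan, 1988; Aspnes et al., 1997). Slow robots are moved by the assignment rule of Turpin et al. (2014). The planar case uses an overlap estimate modeled on Córdoba (1977).

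Section 2 collects elementary tools, and Section 3 describes the IBC region of a team. Section 4 states and proves the main result. Section 5 applies it to robot models, and Section 6 concludes. The planar estimate is proved in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm and $\#$ denotes cardinality. The letters $c,C$ denote positive constants that depend only on $k$ and may change between occurrences.

## 2 Background

A continuous curve in $\mathbb R^k$ is *monotone* if each coordinate is a monotone function of the parameter. All cubes have sides parallel to the axes.

**Lemma 2.1.** *Let $\gamma$ be a monotone curve and $s>0$. In a cube of side $\rho$, the points within distance $s$ of $\gamma$ have volume at most $C\rho s^{k-1}$. Hence, if $w$ is uniform on such a cube, then $\gamma+w$ meets a given ball of radius $s$ with probability at most $C(s/\rho)^{k-1}$.*

*Proof.* We may assume $s\le\rho$. The part of $\gamma$ in the concentric cube of side $3\rho$ is an arc of length at most $3k\rho$. Cover it by $C\rho/s$ balls of radius $s$ and double them. The second claim follows by applying the first to a translate of $-\gamma$. ∎

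**Lemma 2.2.** *Let $w_0,\dots,w_{j+1}$ be independent random variables. For $0\le l\le j$, let $E_l$ be an event determined by $w_0,\dots,w_{l+1}$. Suppose that $E_l$ has probability at most $1/5$ over $w_l$, for all fixed values of the other variables. Then some outcome avoids every $E_l$.*

*Proof.* Call $(w_0,\dots,w_l)$ good if it avoids $E_0,\dots,E_{l-1}$ and $E_l$ has probability at most $1/2$ over $w_{l+1}$. For any $w_0,\dots,w_{l-1}$, Fubini's theorem and Markov's inequality show that the last requirement fails with probability at most $2/5$ over $w_l$. So a good $w_0$ exists. A good sequence can be extended, since $1/2+2/5<1$. Finally, choose $w_{j+1}$ to avoid $E_j$. ∎

In a *straight move*, robots at rest at points $p_i$ follow $p_i+\chi(t)(p_i'-p_i)$ and stop at points $p_i'$. The function $\chi$ is common to all robots and increases from $0$ to $1$. If all $|p_i'-p_i|\le\ell$, the move can be made in time $2\sqrt\ell$ with accelerations at most $1$.

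## 3 In-Block Controllability

Consider $N\ge2$ robots in $\mathbb R^k$, $k\ge2$, with dynamics
$$\dot q_i=v_i,\qquad \dot v_i=u_i,\qquad |u_i|\le a. \tag{1}$$
A state is *safe* if $|q_i-q_{i'}|>r$ for all $i\ne i'$. Any other state is a *collision*. A *rest state* is a safe state with all $v_i=0$. In all proofs we choose units so that $a=r=1$.

**Definition 3.1.** An open set $X$ of safe states is an *IBC region* if every state of $X$ can be steered to every other state of $X$ by a trajectory of (1) that stays in $X$.

We begin with rest states. For robots with a speed limit in place of an acceleration limit, related bounds are due to Demaine et al. (2019).

**Lemma 3.1.** *Two rest states whose positions lie in a ball of radius $L\ge r$ can be connected safely in time $C\sqrt{L/a}$.*

*Proof.* Center the ball at the origin. Dilate the configuration by $8\sqrt k$, and then move each robot to a nearest point of $4\mathbb Z^k$. Both straight moves are safe. Do the same for the target state; those moves will be run backward. The two configurations now lie in a cubic grid with $m\le CL$ points per side, where $m$ is a power of two. After filling the vacancies with virtual robots, it remains to realize a permutation of the grid.

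Such a permutation is a product of $2k-1$ permutations, each acting within the lines parallel to one axis (Annexstein and Baumslag, 1990). Indeed, join each robot's source line to its target line, using lines parallel to the first axis. This gives an $m$-regular bipartite multigraph, which splits into $m$ perfect matchings. Permute within lines to put each matching in its own layer, route the layers by induction, and permute within lines again.

To permute all parallel lines at once, suppose that they are divided into blocks of $m'$ consecutive points, and that each robot's target is in its own block. The robots bound for the second half of their block step aside by $2$ along another axis. Each of the two groups then slides to its half, preserving its order, and the displaced robots step back. Distances stay at least $2$, and the time used is $C\sqrt{m'}$. Summing over $m'=m,m/2,\dots,2$ gives $C\sqrt m$. ∎

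Let $X^*$ be the set of states that can be steered safely to a rest state and can also be reached safely from a rest state.

**Theorem 3.2.** *The set $X^*$ is an IBC region. It contains every IBC region that contains a rest state.*

*Proof.* Suppose that an input stops a state safely. From nearby states, the same input is safe and leaves small velocities, which can be removed by braking. So the states that can be stopped form an open set. By time reversal, so do the states reachable from rest.

Given $x,x'\in X^*$, steer $x$ to rest, apply Lemma 3.1, and continue to $x'$. Every state on the way is reachable from rest through $x$ and can be stopped through $x'$, so it lies in $X^*$. The last claim follows from the definitions. ∎

## 4 Construction of Safe Speed Profiles

The *clearance* of robot $i$ is $d_i=\min_{i'\ne i}|q_i-q_{i'}|$. Fix $3r\le d\le D\le\infty$ with $d$ finite. The speed profile with headway $\tau>0$ is
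$$\mathcal P(\tau)=\Big\{(q,v):\ d_i\ge d,\ \ |v_i|\le\frac{\min\{d_i,D\}}{\tau}\ \text{ for all } i\Big\}.$$
Headings are arbitrary, and each robot can check its own condition by sensing up to distance $D$.

**Problem 4.1.** Find the smallest $\tau$ for which $\mathcal P(\tau)$ lies in an IBC region.

By Theorem 3.2, this asks when $\mathcal P(\tau)\subset X^*$. Define
$$\Lambda=1+\log_2(D/d),\qquad M=\min\{N,\Lambda\},\qquad \tau_0=\sqrt{r/a}\;M^{1/(2k-2)}.$$

**Theorem 4.1.** *For each $k\ge2$ there are $c,C>0$ such that the following hold for system (1), for all $N\ge2$ and $3r\le d\le D\le\infty$.*

*(i) If $\tau\ge C\tau_0$, then $\mathcal P(\tau)\subset X^*$. Moreover, two states of $\mathcal P(\tau)$ whose positions lie in a ball of radius $L$ can be connected through $X^*$ in time at most*
$$C\big(\sqrt{L/a}+V/a+\tau\big),\qquad V=\min\{2L,D\}/\tau .$$

*(ii) If $\tau\le c\tau_0$, then $\mathcal P(\tau)$ contains a state from which every input leads to a collision.*

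### 4.1 Necessity

The states in (ii) are inevitable collision states in the sense of Fraichard and Asama (2004).

*Proof of Theorem 4.1(ii).* Suppose that every state of $\mathcal P(\tau)$ has a trajectory that is safe for all $t\ge0$. We show that $M\le C\tau^{2k-2}$. In the states below, unused robots are placed at rest, far from all others.

Let two robots at distance $d$ approach head-on, each with speed $d/\tau$. At time $\tau/2$ they are at most $\tau^2/4$ apart. Hence $\tau>2$.

Put $b=\max\{d,108\tau^4\}$. Suppose that $2\le m\le N$ and $2^{m-1}b\le D$. With $e_1$ the first coordinate vector, take
$$q_i=-2^ib\,e_1,\qquad v_i=2^{i-1}(b/\tau)\,e_1,\qquad i=1,\dots,m.$$
This state lies in $\mathcal P(\tau)$. Under any input, the position of robot $i$ at time $t$ is within $t^2/2$ of $(t-2\tau)v_i$.

Consider two of these robots at the times $2\tau\pm1/(12\tau)$. Without inputs, their first coordinates would differ by at least $b/(12\tau^2)\ge9\tau^2$, with opposite signs at the two times. Inputs change the difference by less than $9\tau^2$. So their first coordinates agree at some intermediate time. At that time, their projections onto $e_1^\perp$ are more than $1$ apart.

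The projections have relative speed at most $6\tau$ in this interval. Thus at time $2\tau$ all $m$ projections are more than $1/2$ apart. They lie in a $(k-1)$-dimensional ball of radius $2\tau^2$, so comparison of volumes gives
$$m\le(8\tau^2+1)^{k-1}\le(3\tau)^{2k-2}.$$

The integer $m=\lfloor(3\tau)^{2k-2}\rfloor+1$ must therefore violate one of our two assumptions. Either $N\le(3\tau)^{2k-2}$, or
$$\log_2(D/d)\le(3\tau)^{2k-2}+\log_2(108\tau^4).$$
In both cases $M\le C\tau^{2k-2}$. ∎

### 4.2 Braking with sidesteps

For (i), we must stop a given state $(q,v)\in\mathcal P(\tau)$. A fast robot may be unable to avoid a dense crowd of slow ones, so the crowd has to make room. We will choose the paths of the fast robots so that they cover only a small part of every cell of a grid. The slow robots move off these paths before the fast ones arrive.

Set
$$\sigma=\tau/100,\qquad t_l=2^l\sigma\quad(l\in\mathbb Z),\qquad \eta=M\sigma^{2-2k}.$$
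The hypothesis of (i) lets us take $\eta$ smaller than any prescribed constant depending on $k$. Since $M\ge1$, this also makes $\sigma$ large.

Robot $i$ has *class* $j$ if $25\sigma t_j\le\min\{d_i,D\}<50\sigma t_j$. In that case,
$$|v_i|\le t_j/2,\qquad |q_i-q_{i'}|\ge25\sigma t_j\quad\text{for all } i'\ne i. \tag{2}$$
At most $2M$ classes occur, and any two differ by at most $\Lambda$. By (2) and comparison of volumes, for $l\ge0$,
$$\text{at most } C2^{kl}\text{ robots of class } j\text{ start in any ball of radius }5t_lt_j. \tag{3}$$

A robot is *fast* if $j\ge0$ and *slow* otherwise. Let $j_0$ be the maximum of $0$ and the lowest class, and let $j_1$ be the highest class. Put
$$\rho_l=\frac{t_l^2}{64\sqrt k},\qquad R=\rho_{j_0}.$$
Partition $\mathbb R^k$ into a grid of half-open cubes of side $R$, called *cells*. Write $o_Q$ for the center of the cell $Q$. A curve *visits* $Q$ if it comes within distance $1$ of $Q$. It then meets the ball of radius $\sqrt kR$ about $o_Q$.

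The braking path of a robot of class $j$ is
$$\beta_i(t)=q_i+\Big(t-\frac{t^2}{2t_j}\Big)v_i\quad(0\le t\le t_j),$$
and it is constant after $t_j$. Let $\psi$ be the $C^1$ function that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$, with $\psi''=16$ on $(1/2,3/4)$ and $\psi''=-16$ on $(3/4,1)$. A fast robot of class $j$ will follow
$$\gamma_i(t)=\beta_i(t)+\sum_{l=0}^{j}\psi(t/t_l)\,w_l. \tag{4}$$
To choose its offsets, fix a closed orthant containing $v_i$. The offset $w_l$ ranges over the cube of side $\rho_l$ in that orthant with a vertex at $0$. Probabilities refer to independent uniform choices from these cubes.

The $l$th sidestep takes place during $[t_{l-1},t_l]$, so $|\ddot\gamma_i|\le1/2+1/4$. The robot is at rest from time $t_j$ on. Its *track* $\gamma_i([0,\infty))$ is a monotone curve. For $0\le l\le j$ and $t\le t_l$,
$$|\gamma_i(t)-\beta_i(t)|\le t_l^2/48,\qquad |\gamma_i(t)-q_i|\le t_lt_j. \tag{5}$$
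For $0\le l<j$, call $I_l=[t_l,t_{l+1}]$ the $l$th *window*. The arc $\gamma_i(I_l)$ depends only on $w_0,\dots,w_{l+1}$, and changing $w_l$ translates it.

We next measure the traffic that can reach a point $p$. For $j_0\le l<j$, let $A_{j,l}(p)$ be the set of robots of class $j$ whose segment $\beta_i([0,t_{l+1}])$ passes within $t_l^2$ of $p$. These robots start within $2t_lt_j$ of $p$. By (3),
$$f_{j,l}(p):=4^{(1-k)l}\,\#A_{j,l}(p)\le C2^{(2-k)l}. \tag{6}$$
By (5), if $\gamma_i(I_l)$ visits $Q$, then $i\in A_{j,l}(o_Q)$.

Given a constant $K$, call $Q$ *closed for $(j,l)$* if $\sum_{j_0\le l'<l}f_{j,l'}(o_Q)>K$, and *open* otherwise. This depends only on the initial state.

**Lemma 4.2.** *There is $K=K(k)$ with the following property. Let robot $i$ have class $j$, let $j_0\le l<j$, and fix all its offsets except $w_l$. Then $\gamma_i(I_l)$ visits a cell closed for $(j,l)$ with probability at most $1/20$.*

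*Proof.* For $k\ge3$, the bounds in (6) are summable, so no cell is closed if $K$ is large. The case $k=2$ is treated in the Appendix. ∎

Fix this $K$. For $j_0\le l<j$, Lemma 2.1 shows that $\gamma_i(I_l)$ visits a given cell with probability at most $C_1(R/\rho_l)^{k-1}$ over $w_l$, where $C_1=C_1(k)$. Define
$$\pi_{i,l}(Q)=C_1(R/\rho_l)^{k-1}=C_14^{(k-1)(j_0-l)}$$
if $i\in A_{j,l}(o_Q)$ and $Q$ is open for $(j,l)$. Otherwise set $\pi_{i,l}(Q)=0$. Let $\pi_i=\sum_{j_0\le l<j}\pi_{i,l}$.

For a fixed class and cell, the sum of $f_{j,l}(o_Q)$ over the windows in which $Q$ is open is at most $K+C$. Summing over classes gives
$$\sum_i\pi_i(Q)\le CM4^{(k-1)j_0}. \tag{7}$$

### 4.3 The algorithm and its soundness

---

**Algorithm 1: Bringing the team to rest**

**Given:** A state in $\mathcal P(\tau)$.

**Objective:** A safe trajectory to a rest state.

**Steps:**

1. Number the fast robots $1,2,\dots$ in order of nonincreasing class. Set $\Phi_0(Q)=1$ for all cells.

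2. For each fast robot $i$ in turn, of class $j$, define the prices
$$y_i(Q)=\frac{\Phi_{i-1}(Q)}{1+40\pi_i(Q)}.$$
Choose the offsets in (4) to satisfy the following conditions.

   (a) For $0\le l<j$, the robot stays more than $1$ away from robots $1,\dots,i-1$ during $I_l$.

   (b) For $j_0\le l<j$, the arc $\gamma_i(I_l)$ visits no cell closed for $(j,l)$.

   (c) For $j_0\le l<j$, the open cells visited by $\gamma_i(I_l)$ have total price at most $20\sum_Qy_i(Q)\pi_{i,l}(Q)$.

   (d) The point $\gamma_i(t_j)$ is more than $1$ away from the tracks of robots $1,\dots,i-1$.

   Let $\xi_i(Q)=1$ if some arc $\gamma_i(I_l)$ with $j_0\le l<j$ visits $Q$, and $\xi_i(Q)=0$ otherwise. Set $\Phi_i=(1+\xi_i)y_i$.

3. During $[0,\sigma/2]$, let each slow robot follow $\beta_i$. During $[\sigma/2,3\sigma/4]$, use a straight move to contract the slow robots of each cell toward its center by the factor $0.99$.

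4. For each cell $Q$, let $Q^-$ be the concentric cube of side $0.99R$. Among the points of $Q^-$ more than $1$ away from all fast tracks, take a maximal set with mutual distances at least $1.2$. Assign distinct points of this set to the slow robots in $Q$, minimizing the sum of squared distances. Make the resulting straight move during $[3\sigma/4,\sigma]$.

---

The prices keep the tracks sparse in every cell, however large the team is.

**Lemma 4.3.** *Suppose that the first $i$ fast robots satisfy (b) and (c). Then the points within distance $1$ of their tracks fill at most a fraction $C\eta$ of each cell.*

*Proof.* Fix a cell $Q_0$ and put
$$W(Q)=2^{-|o_Q-o_{Q_0}|/(2t_{j_1}^2)}.$$
Let $i'\le i$. Cells with $\pi_{i'}(Q)>0$ have centers within $t_{j_1}^2$ of $q_{i'}$, so $W$ varies by a factor of at most $2$ among them. By (b), they include all cells with $\xi_{i'}(Q)=1$. Summing (c) over the windows therefore gives
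$$\sum_QWy_{i'}\xi_{i'}\le40\sum_QWy_{i'}\pi_{i'}.$$
Adding $\sum_QWy_{i'}$ to both sides shows that $\sum_QW\Phi_{i'}\le\sum_QW\Phi_{i'-1}$. Hence
$$\Phi_i(Q_0)\le\sum_QW(Q)\le C(t_{j_1}^2/R)^k\le C4^{k\Lambda}.$$

Now $\Phi_i=\prod_{i'\le i}(1+\xi_{i'})/(1+40\pi_{i'})$. Taking logarithms and using (7), we obtain
$$\sum_{i'\le i}\xi_{i'}(Q_0)\le C\Lambda+CM4^{(k-1)j_0}.$$
The left side is also at most $N$. Whether $M=\Lambda$ or $M=N$, it is thus at most $CM4^{(k-1)j_0}$.

Any other track that visits $Q_0$ does so by time $t_{j_0}$. By (3) and (5), there are at most $CM2^{kj_0}\le CM4^{(k-1)j_0}$ such tracks. By Lemma 2.1, the unit neighborhood of each track has volume at most $CR$ in $Q_0$. The covered fraction is therefore at most $CM4^{(k-1)j_0}R^{1-k}\le C\eta$. ∎

**Theorem 4.4.** *If $\eta$ is sufficiently small, depending only on $k$, then every step of Algorithm 1 can be carried out. The resulting trajectory is safe and satisfies (1). With $T=\max\{\sigma,t_{j_1}\}$, it is at rest by time $T$, and each robot ends within $T^2$ of its starting point.*

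*Proof.* We first show that Step 2 is feasible. Suppose that robots $1,\dots,i-1$ have been planned and that robot $i$ has class $j$. For $l<j$, let $E_l$ be the event that (a), (b) or (c) fails in window $l$. Let $E_j$ be the event that (d) fails. In each estimate for $E_l$, all offsets except $w_l$ are fixed.

An earlier robot has class $j'\ge j$. By (5), it can collide with robot $i$ during $I_l$ only if it starts within $5t_lt_{j'}$ of $q_i$. By (3), there are at most $CM2^{kl}$ such robots. The relative position of the two robots is quadratic in $t$ on each half of $I_l$, so it traces at most $2(k+1)$ monotone arcs. By Lemma 2.1, condition (a) fails with probability at most
$$CM2^{kl}\rho_l^{1-k}\le C\eta\,2^{(2-k)l}\le C\eta .$$
Condition (b) fails with probability at most $1/20$ by Lemma 4.2. The expected total price in (c) is at most $\sum_Qy_i\pi_{i,l}$, so (c) fails with probability at most $1/20$. Thus $E_l$ has probability at most $1/5$.

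As $w_j$ varies, $\gamma_i(t_j)$ is uniform on a cube of side $\rho_j\ge R$. The cells meeting this cube have total volume at most $(3\rho_j)^k$. By Lemma 4.3, $E_j$ has probability at most $C\eta\le1/5$. Lemma 2.2, with a dummy variable $w_{j+1}$, now provides the offsets.

Next consider the slow robots. If there are any, then $j_0=0$. A slow robot stops by time $\sigma/2$, after traveling at most
$$t_j^2/4\le\min\{d_i/200,\ \sigma^2/16\}.$$
So slow robots remain at least $2.97$ apart while braking. Each of the two later moves has length at most $\sqrt kR=\sigma^2/64$, and hence fits in time $\sigma/4$.

Suppose that two slow robots have stopped at $p\in Q$ and $p'\in Q'$. During the contraction their difference is
$$\lambda(p-p')+(1-\lambda)(o_Q-o_{Q'}),\qquad 0.99\le\lambda\le1 .$$
Since $(p-p')\cdot(o_Q-o_{Q'})\ge0$, they stay more than $2.9$ apart.

Let $\omega$ be the volume of the unit ball. After the contraction, the balls of radius $1.45$ about the slow robots of $Q$ are disjoint and lie in $Q$, because $R$ is large. So there are at most $(R/1.45)^k/\omega$ of these robots. By Lemma 4.3, the available part of $Q^-$ has volume at least $(0.9R)^k$. It is covered by balls of radius $1.2$ about the points selected in Step 4. There are thus at least $(0.75R)^k/\omega$ selected points, which is enough.

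Let $\Delta$ and $\Delta'$ be the differences between two robots of one cell before and after Step 4. Exchanging their targets cannot lower the cost, so $\Delta\cdot\Delta'\ge0$. For $0\le\chi\le1$,
$$|(1-\chi)\Delta+\chi\Delta'|^2\ge8(1-\chi)^2+1.44\chi^2>1 .$$
Robots of different cells stay in their cubes $Q^-$, which are at least $0.01R>1$ apart. Hence no two slow robots collide.

Finally, consider a pair whose higher class is $j\ge0$. During $[0,\sigma]$, each of the two robots moves at most $\sigma t_j$, so the pair is safe by (2). After time $\sigma$, a pair of fast robots is safe by (a) and (d). A slow robot is by then at rest, more than $1$ away from every fast track. The bounds on time and displacement follow from (5) and the estimates for slow robots. ∎

*Proof of Theorem 4.1(i).* By Theorem 4.4, every state of $\mathcal P(\tau)$ can be stopped safely. The profile is invariant under $v\mapsto-v$, so time reversal shows that every state of it is reachable from rest. Hence $\mathcal P(\tau)\subset X^*$.

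If the positions lie in a ball of radius $L$, then all $d_i\le2L$, so $t_{j_1}\le4V$. Stopping the first state, and reaching the second from rest, each take time at most $4V+\tau$. The two rest states lie in a ball of radius $L+(4V+\tau)^2$. Lemma 3.1 connects them within the stated time. As in Theorem 3.2, the whole trajectory lies in $X^*$. ∎

**Remark 4.1.** The profile is a local test for membership in $X^*$. We do not claim that it is invariant: during a maneuver, robots may pass each other closely at high speed. Algorithm 1 uses the state of the whole team, and we make no claim about its running time.

## 5 Applications to Robotics

Theorem 4.1 applies to any bounded input set with $0$ in its interior. For (i), take $a$ to be the radius of a ball about $0$ inside the set. For (ii), take the radius of such a ball containing it. The two thresholds then differ by a further factor equal to the square root of the ratio of the radii.

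### 5.1 Ground Robots

Omnidirectional ground robots are described by (1) with $k=2$. Their optimal headway has order $\sqrt{rM/a}$. Straight braking requires $\tau>\sqrt{D/a}$, as a head-on pair at distance $D$ shows. Cooperative swerving thus replaces $D$ by at most a constant multiple of $r(1+\log_2(D/d))$.

Taking $D=d$ gives a common speed limit for all robots and makes $M=1$. For $d\ge3r$, the largest such limit has order $d\sqrt{a/r}$ in every dimension $k\ge2$. Up to a constant, a team of any size may therefore move as fast as a team of two.

### 5.2 Unmanned Aerial Vehicles

At constant altitude, Helwa and Schoellig (2016) reduce a quadrotor to a planar double integrator with a square input set. The planar result applies to teams in that model. In three dimensions, with attitude dynamics again neglected, the optimal headway has order
$$\sqrt{r/a}\;\min\{N,\,1+\log_2(D/d)\}^{1/4}.$$
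Without a cap on the speeds, that is, for $D=\infty$, the optimal headway grows like $N^{1/4}$ in space and like $N^{1/2}$ at constant altitude. Any finite cap gives a headway that is safe for all team sizes.

## 6 Conclusions

We determined, up to constants depending only on the dimension $k\ge2$, the smallest time headway that keeps a cooperating team of double integrators within a collision-free IBC region. The result covers every team size and sensing range, in free space and with initial clearances of at least $3r$. The constants have not been optimized. Tighter packings, fixed obstacles and decentralized maneuvers are not treated here.

## Appendix

**Continuation of the Proof of Lemma 4.2.** Let $k=2$ and fix the class $j$. Here the bounds in (6) are not summable. We show that the points where their sum is large can be covered by discs of small total radius.

Divide all lengths by $t_j^2$ and put $h=2^{-j}$. Label each window $l'$, $j_0\le l'<j$, by $s=2^{l'-j}$, so that $h\le s<1$. Write $A_s$ and $f_s$ for $A_{j,l'}$ and $f_{j,l'}$. Give each robot of class $j$ the mass $h^2$, and denote mass by $\nu$. Then
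$$f_s(p)=\nu(A_s(p))/s^2 .$$
A robot belongs to $A_s(p)$ if its segment, of length at most $s$, passes within $s^2$ of $p$. It then starts within $2s$ of $p$. By (2), the robots starting in a rectangle with sides $b_1,b_2$ have mass at most $C(b_1+h)(b_2+h)$.

*Step 1: overlaps.* Let $s'\le s$ and $p\ne p'$. The set $A_s(p)\cap A_{s'}(p')$ is empty if $|p-p'|>4s$. In all cases,
$$\nu\big(A_s(p)\cap A_{s'}(p')\big)\le Cs'^2\Big(\frac{s^2}{|p-p'|}+\frac h{s'}\Big). \tag{8}$$
For $|p-p'|\le4s^2$, this follows from (6). So let $4s^2<|p-p'|\le4s$, and put $\theta=4s^2/|p-p'|$, which is at least $s'$. The line of a robot in the intersection passes within $s^2$ of $p$ and within $s'^2$ of $p'$. The sine of its angle with the line $pp'$ is therefore at most $\theta$. The robot starts within $s'^2+s'\theta\le2s'\theta$ of the line $pp'$, and within $2s'$ of $p'$. The rectangle bound gives (8).

*Step 2: one window.* Let $\varepsilon>0$ be smaller than a suitable absolute constant, and put $n=\lceil\varepsilon^{-1/2}\rceil$. Call $p$ *hot at $s$* if $f_s(p)\ge\varepsilon$. Call $s$ *regular* if $2^nh\le s\le2^{-n}$.

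Fix a disc of radius $b$. For each regular $s$, take a maximal set $Z_s$ of points of this disc that are hot at $s$ and have mutual distances at least $\varepsilon^{-3}s^2$. The discs of radius $\varepsilon^{-3}s^2$ about $Z_s$ cover all points of the fixed disc that are hot at $s$. We claim that
$$\text{any disc of radius } 4s\text{ contains at most } C/\varepsilon\text{ points of } Z_s. \tag{9}$$
Take $m$ points of $Z_s$ in such a disc. The union of their sets $A_s(p)$ has mass at most $C_2s^2$, for an absolute constant $C_2$. By inclusion–exclusion and (8),
$$m\varepsilon-Cm^2(\varepsilon^3+2^{-n})\le C_2 .$$
For small $\varepsilon$, this fails at $m=\lceil2C_2/\varepsilon\rceil$. This proves (9).

*Step 3: all windows together.* For any $s_0>0$, we claim that
$$\Sigma:=\sum_{\text{regular } s\le s_0}s^2\,\#Z_s\le C\varepsilon^{-4}(b+s_0)^2. \tag{10}$$
For $p\in Z_s$, let $A'_s(p)$ consist of the robots of $A_s(p)$ that start at least $\varepsilon s$ from $p$. The mass removed is at most $C(\varepsilon s+h)^2\le\varepsilon s^2/2$. Hence $\nu(A'_s(p))\ge\varepsilon s^2/2$.

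We sum $\nu(A'_s(p)\cap A'_{s'}(p'))$ over all regular $s'\le s\le s_0$ and all $p\in Z_s$, $p'\in Z_{s'}$.

First take the terms with $s'>\varepsilon s/4$, which include the diagonal terms. For fixed $(p',s')$, there are at most $C/\varepsilon$ such windows $s$. By (9), each has at most $C/\varepsilon$ relevant points $p$. Every term is at most $Cs'^2$, so these terms total at most $C\varepsilon^{-2}\Sigma$.

If $s'\le\varepsilon s/4$, a nonempty intersection forces $\varepsilon s/2\le|p-p'|\le4s$. By (8), its mass is at most
$$C\varepsilon^{-1}s\,s'^2+Chs' .$$
Sum the first part over $(p,s)$, with $(p',s')$ fixed. By (9) and $\sum s\le1$, the result is at most $C\varepsilon^{-2}s'^2$.

Sum the second part over $(p',s')$, with $(p,s)$ fixed. By (9), each $s'$ has at most $C\varepsilon^{-1}(s/s')^2$ relevant points. The result is at most $C\varepsilon^{-1}s^2\sum_{s'}h/s'\le C\varepsilon^{-1}s^2$.

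The whole sum is thus at most $C\varepsilon^{-2}\Sigma$. All robots involved start in a disc of radius $b+2s_0$. Applying the Cauchy–Schwarz inequality to the sum of the indicator functions of the sets $A'_s(p)$ gives
$$(\varepsilon\Sigma/2)^2\le C(b+s_0)^2\,\varepsilon^{-2}\Sigma ,$$
which proves (10).

*Step 4: points that are hot in many windows.* Let $i$ and $l$ be as in the lemma, and put $u=2^{l-j}$. The center of every cell that $\gamma_i(I_l)$ can visit lies in the disc $B$ of radius $2u$ about $q_i$. Let $H_\varepsilon$ be the set of points of $B$ that are hot in at least $4n$ windows $s<u$.

For a point of $H_\varepsilon$, list these windows in increasing order. Let $s'$ be the $(n+1)$st and $s$ the $(2n+1)$st. Both are regular, and
$$s\le2^{-n}u,\qquad s'\le2^{-n}s .$$

Apply (10) to $B$ with $s_0=2^{-n}u$. For each regular $s\le s_0$, this covers the points hot at $s$ by discs of radius $\varepsilon^{-3}s^2$. The sum of $s^2$ over all these discs is at most $C\varepsilon^{-4}u^2$.

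Apply (10) again to each of these discs, now with $s_0=2^{-n}s$ and $b=\varepsilon^{-3}s^2\le\varepsilon^{-3}2^{-n}s$. This gives discs of radii $\varepsilon^{-3}s'^2$ with
$$\sum s'^2\le C\varepsilon^{-10}4^{-n}s^2 .$$
Together, the discs of this second family cover $H_\varepsilon$. Their radii sum to at most $C\varepsilon^{-17}4^{-n}u^2$.

In the original units, each radius is at least $t_{j_0}^2\ge\sqrt2R$. So an arc that visits a cell centered in one of these discs meets the doubled disc. In the present units, $w_l$ is uniform on a square of side $u^2/(64\sqrt2)$. By Lemma 2.1, $\gamma_i(I_l)$ visits a cell centered in $H_\varepsilon$ with probability at most $C\varepsilon^{-17}4^{-n}$.

Choose an absolute constant $\varepsilon_0$ so small that these probabilities, summed over $\varepsilon=\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$, total at most $1/20$. Let $p\in B$ lie in none of the corresponding sets $H_\varepsilon$. Grouping the windows by the size of $f_s(p)$ and using (6), we get
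$$\sum_{s<u}f_s(p)\le C\lceil\varepsilon_0^{-1/2}\rceil+\sum_{\varepsilon=\varepsilon_0/2,\,\varepsilon_0/4,\dots}8\varepsilon\lceil\varepsilon^{-1/2}\rceil=:K<\infty .$$
With this absolute constant $K$, every closed cell centered in $B$ has its center in some $H_\varepsilon$. The lemma follows. ∎
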